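# A Short Proof of the Convergence Rate for Microfoundation Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Bracale et al. (2025) estimate the cost that strategic agents pay to change their attributes by minimizing an empirical transport objective. Their main guarantee states that, under strong convexity, the mean squared error is $O(n^{-2/d})$ in dimension $d$. We give a short elementary proof for $d\ge5$. It consists of one matching and one change of variables, and uses no duality, covering numbers or uniform convergence. One further lemma gives the stated rate for $d=4$. For $d\le3$ the statement is false: our proof gives the rate $n^{-1/2}$, and an example shows that this exponent cannot be improved.

## 1 Introduction

Suppose a lender publishes a scoring rule and applicants adjust their profiles to it. To anticipate this shift, the lender needs to know what the adjustments cost. Bracale et al. (2025) learn the cost by aligning samples taken before and after publication. Their estimate $\widehat\gamma$ minimizes an empirical squared Wasserstein distance $\widehat F$, and its target $\gamma^\star$ minimizes the population version $F$. The rate-of-convergence theorem in their Section 4 asserts that

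$$\mathbb E\|\widehat\gamma-\gamma^\star\|^2\le Kn^{-2/d}\tag{1}$$

when both objectives are strongly convex.

Their proof reduces (1) to Theorem 2 of Manole and Niles-Weed (2024), which bounds $\mathbb E|\widehat F(\gamma)-F(\gamma)|$ for fixed $\gamma$ and $d\ge5$. That theorem rests on Kantorovich duality, regularity of potentials, the metric entropy of convex functions, and chaining. The reduction also has a gap. It bounds $\mathbb E|\widehat F(\widehat\gamma)-F(\widehat\gamma)|$ by $\sup_\gamma\mathbb E|\widehat F(\gamma)-F(\gamma)|$, although $\widehat\gamma$ depends on the data.

We avoid estimating the error at $\widehat\gamma$. Instead we look halfway between $\widehat\gamma$ and an independent random parameter. The law of that midpoint is spread out enough for fixed-parameter estimates to apply. This note makes three contributions.

1. We prove (1) for $d\ge5$ in full in Appendix A. Beyond basic facts about couplings, the only outside result used is the bounded differences inequality. The model may be misspecified, and no smoothness in $\gamma$ is assumed.
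2. We prove (1) for $d=4$ by removing the logarithm from the usual bound for empirical measures in that dimension.
3. We show that (1) fails for $d\le3$ and determine the correct exponent there.

### 1.1 Related works

The $n^{-2/d}$ bound for the empirical quadratic transport cost is due to Chizat et al. (2020). Manole and Niles-Weed (2024) extended it to smooth costs. Both papers use empirical process theory.

The closest work is that of Kato and Wang (2026). They avoid empirical processes by drawing two samples from an optimal coupling, matching their midpoints, and averaging the two cross-couplings. Step 2 in the proof of Lemma 2 is the quadratic case of their construction. They finish with the theorem of Fournier and Guillin (2015). We write out the case we need by the classical dyadic method, which goes back to Dudley (1969) and Ajtai et al. (1984). The nonnegativity of the bias is also well known; see Papp and Sherlock (2022).

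These results concern a fixed pair of measures, so substituting any of them into the original proof leaves the gap at $\widehat\gamma$. The general bounds of Fournier and Guillin, Chizat et al., and Kato and Wang also carry a factor $\log n$ when $d=4$. We do not know an earlier source for Lemma 3, which removes it.

Minimizers of random convex functions are usually handled by proving local uniform convergence (Hjort and Pollard, 1993). Our replacement for that step combines two ideas from learning theory. One is the volume comparison obtained by shrinking a convex set toward an optimum (Blum and Kalai, 1999). The other is a prior weighted by the population risk (Catoni, 2007).

## 2 Microfoundations of the agents' response

An agent with attributes $z\in\mathbb R^d$ responds to a model $\theta$ by moving to

$$T_\theta(z)\in\arg\max_{z'}\ B_\theta(z')-c_\varphi(z,z').$$

The benefit $B_\theta$ is known. The cost is the Bregman divergence $c_\varphi(z,z')=\varphi(z')-\varphi(z)-\nabla\varphi(z)^\top(z'-z)$ of an unknown convex potential $\varphi$.

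Let $P$ be the *ex-ante* law of the attributes and $Q=(T_\theta)_\#P$ the *ex-post* law. The agent's first-order condition gives

$$(\nabla\varphi)_\#P=(\nabla\varphi-\nabla B_\theta)_\#Q .$$

## 3 Learning the agents' cost

The estimator fits this identity within a family $\{\psi_\gamma:\gamma\in\Gamma\}$ of candidates for $\nabla\varphi$. Let $\widehat P$ and $\widehat Q$ be the empirical measures of $Z_1,\dots,Z_n\sim P$ and $Z'_1,\dots,Z'_n\sim Q$. We assume the pairs $(Z_i,Z_i')$ are independent. This covers two independent samples, as well as repeated observations of the same agents. Define

$$
\begin{aligned}
F(\gamma)&=W_2^2\big((\psi_\gamma)_\#P,\ (\psi_\gamma-\nabla B_\theta)_\#Q\big),\\
\widehat F(\gamma)&=W_2^2\big((\psi_\gamma)_\#\widehat P,\ (\psi_\gamma-\nabla B_\theta)_\#\widehat Q\big),
\end{aligned}
$$

and let $\gamma^\star$ and $\widehat\gamma$ be their minimizers, with $\widehat\gamma$ measurable. These are the two objectives written $\min_\Pi\mathbf L(\Pi,\gamma)$ by Bracale et al.

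Here $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E\|X-Y\|^2$ over couplings of $\mu$ and $\nu$. For two empirical measures of size $n$, Birkhoff's theorem gives

$$W_2^2\Big(\frac1n\sum_i\delta_{x_i},\frac1n\sum_i\delta_{y_i}\Big)=\min_{\sigma}\frac1n\sum_i\|x_i-y_{\sigma(i)}\|^2,\tag{2}$$

where $\sigma$ ranges over permutations.

We keep two conventions that are implicit in the original statement and proof.

- The parameter set $\Gamma\subseteq\mathbb R^p$ is convex.
- The Borel maps $\psi_\gamma$ and $\psi_\gamma-\nabla B_\theta$ are bounded on the supports of $P$ and $Q$ respectively, uniformly for $\gamma$ in bounded subsets of $\Gamma$. This is the form in which the original proof uses compact support.

## 4 Theoretical analysis

Throughout, $r_n=n^{-2/\max(d,4)}$, and $C_d$ denotes a constant depending only on $d$.

**Rate of convergence:** The main result is the following.

**Theorem 1.** *Let $F$ be $\kappa$-strongly convex. Suppose one of the following conditions holds almost surely, with $\kappa$ and $\delta$ nonrandom and independent of $n$:*

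*(a) $\widehat F$ is $\kappa$-strongly convex;*

*(b) $\widehat F$ is convex and $\|\widehat\gamma-\gamma^\star\|\le\delta$.*

*Then there is a constant $K$, independent of $n$, such that*

$$\mathbb E\|\widehat\gamma-\gamma^\star\|^2\le Kr_n .$$

*In particular, (1) holds for every $d\ge4$.*

The original proof uses both a common modulus $\kappa$ and a fixed ball containing $\widehat\gamma$. Here either one suffices. If $\Gamma$ is bounded, (b) requires only convexity of $\widehat F$. Absolute continuity of $P$ and $Q$ is not needed.

**Bias of the empirical cost:** The transport estimate behind the theorem concerns only a mean.

**Lemma 2.** *Let $\mu,\nu$ be probability measures on $\{x\in\mathbb R^d:\|x\|\le R\}$. Let $\widehat\mu,\widehat\nu$ be the empirical measures of i.i.d. samples of size $n$ from each. The two samples may depend on one another. Then*

$$0\le \mathbb E W_2^2(\widehat\mu,\widehat\nu)-W_2^2(\mu,\nu)\le C_dR^2r_n .$$

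Only the case $d=4$ needs the next lemma, which is proved in Appendix B.

**Lemma 3.** *There is an absolute constant $C$ such that, for every probability measure $\rho$ on $[0,1)^4$, the empirical measure $\widehat\rho$ of $n$ i.i.d. draws satisfies $\mathbb EW_2^2(\widehat\rho,\rho)\le Cn^{-1/2}$.*

**Low dimensions:** The restriction to $d\ge4$ in (1) is necessary.

**Proposition 4.** *Let $d\le3$ and $0<\alpha<1/2$. There is a model as in Sections 2 and 3 with the following properties:*

- *$P$ and $Q$ are compactly supported and absolutely continuous, and the two samples are independent.*
- *Each $\psi_\gamma$ is the gradient of a strongly convex function, and $\psi_\gamma(z)$ is jointly continuous.*
- *$F$ and every realization of $\widehat F$ are $2\alpha(1-\alpha)$-strongly convex.*
- *For some $c>0$ and all large $n$, $\ \mathbb E\|\widehat\gamma-\gamma^\star\|^2\ge c\,n^{-1/(2-\alpha)}$.*

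Since $1/(2-\alpha)<2/3\le2/d$, this contradicts (1). Letting $\alpha\downarrow0$ shows that the exponent $1/2$ in Theorem 1 is the best possible for $d\le3$.

## 5 Summary and discussion

Under the hypotheses of Bracale et al., the rate (1) holds exactly when $d\ge4$. Its proof needs only the mean and the lower tail of $\widehat F(\gamma)$ at each fixed $\gamma$. Convexity and a change of variables then control the minimizer.

In the example for Proposition 4, $\gamma^\star$ is an endpoint of $\Gamma$, and the family is misspecified when $d>1$. The original statement permits both. We do not settle whether excluding them restores (1) in dimensions two and three.

# Supplementary Materials

## A Supplementary proofs

### Proof of Lemma 2

Call the two samples $(X_i)$ and $(Y_i)$, and put $w=W_2^2(\mu,\nu)$.

*Step 1: the lower bound.* Take an optimal permutation $\sigma$ in (2) and a uniform index $\iota$ independent of the data. Then $(X_\iota,Y_{\sigma(\iota)})$ is a coupling of $\mu$ and $\nu$ with cost $\mathbb EW_2^2(\widehat\mu,\widehat\nu)$. This cost is at least $w$.

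*Step 2: exchanging partners (Kato and Wang, 2026).* Let $\pi$ be an optimal coupling of $\mu$ and $\nu$. Using its conditional laws, draw partners $Y_i'$ and $X_i'$ so that each of the lists $(X_i,Y_i')_i$ and $(X_i',Y_i)_i$ is i.i.d. with law $\pi$. Set $S_i=X_i+Y_i'$ and $S_i'=X_i'+Y_i$. For all $i,j$,

$$
\begin{aligned}
&\|X_i-Y_j\|^2+\|X_j'-Y_i'\|^2-\|X_i-Y_i'\|^2-\|X_j'-Y_j\|^2\\
&\qquad=2\langle X_i-X_j',\,Y_i'-Y_j\rangle\le\tfrac12\|S_i-S_j'\|^2 .
\end{aligned}
$$

Put $j=\sigma(i)$ for any data-dependent permutation $\sigma$, average over $i$, and take expectations. The first term gives at least $\mathbb EW_2^2(\widehat\mu,\widehat\nu)$. The second gives at least $w$, by Step 1. Each subtracted term gives exactly $w$. Hence

$$\mathbb EW_2^2(\widehat\mu,\widehat\nu)-w\le\frac1{2n}\,\mathbb E\sum_i\|S_i-S'_{\sigma(i)}\|^2 .\tag{3}$$

*Step 3: choosing $\sigma$.* The lists $(S_i)$ and $(S_i')$ are i.i.d. from the same law $\rho$. Divide them by $5R$ and translate, so that they lie in $[0,1)^d$. Choose $J$ with $2^J\le n^{1/d}<2^{J+1}$. For $k=J,J-1,\dots,0$ in turn, match as many remaining points as possible inside each dyadic cube of side $2^{-k}$.

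After stage $k$, the number of unmatched points in such a cube $I$ is the absolute difference of its two sample counts. Both counts are binomial with the same mean, so this number has expectation at most $2\sqrt{n\rho(I)}$. By Cauchy–Schwarz over the $2^{kd}$ cubes, the expected number of pairs still to be formed is at most $\sqrt n\,2^{kd/2}$. A pair formed at stage $k-1$ has squared length at most $d\,4^{1-k}$. Therefore

$$\frac1n\,\mathbb E\sum_i\|S_i-S'_{\sigma(i)}\|^2\le d\,4^{-J}+\frac{4d}{\sqrt n}\sum_{k=1}^J2^{k(d/2-2)} .$$

For $d\ne4$, summing the geometric series bounds this by $C_dr_n$. For $d=4$, take $\sigma$ optimal instead, and apply Lemma 3 to both lists together with the triangle inequality for $W_2$. Undoing the scaling and using (3) proves the lemma. ∎

### Proof of Theorem 1

We use the bounded differences inequality (McDiarmid, 1989). If $G$ is a function of $n$ independent variables, and changing any one of them changes $G$ by at most $b$, then $\mathbb Ee^{t(\mathbb EG-G)}\le e^{nb^2t^2/8}$ for all real $t$.

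*Step 1: fixed parameters.* Under (a), we have $\frac\kappa2\|\widehat\gamma-\gamma^\star\|^2\le\widehat F(\gamma^\star)$, and the right side is bounded by a constant. So (a) implies (b).

Replace $\Gamma$ by its intersection with the closed ball of radius $\delta$ about $\gamma^\star$. All the push-forward measures then lie in one ball $\{\|x\|\le R\}$. Working in the affine hull of $\Gamma$, we may assume that $\Gamma$ has nonempty interior in $\mathbb R^p$, with $p\ge1$.

By (2), changing one pair $(Z_i,Z_i')$ changes $\widehat F(\gamma)$ by at most $8R^2/n$. Put $\varepsilon=C_dR^2r_n$ and $\lambda=\sqrt{np}/R^2$. The two bounds of Lemma 2, with the bounded differences inequality at $t=2\lambda$, give for every fixed $\gamma\in\Gamma$

$$\mathbb E\widehat F(\gamma)\le F(\gamma)+\varepsilon,\qquad \mathbb Ee^{2\lambda(F(\gamma)-\widehat F(\gamma))}\le e^{32p}.\tag{4}$$

*Step 2: a random midpoint.* Independently of the data, draw $U\in\Gamma$ with density $e^{-\lambda F}/\Lambda$, where $\Lambda=\int_\Gamma e^{-\lambda F}$. Let $\widetilde\gamma$ be either $\widehat\gamma$ or $\gamma^\star$, and set

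$$V=\tfrac12(U+\widetilde\gamma).$$

Almost surely $U$ and $V$ lie in the interior of $\Gamma$, where convex functions are continuous, so the quantities below are measurable.

For either choice, $\widehat F(\widetilde\gamma)\le\widehat F(\gamma^\star)$. Convexity and the first bound in (4) give

$$2\,\mathbb E\widehat F(V)\le\mathbb E\widehat F(U)+\mathbb E\widehat F(\gamma^\star)\le\mathbb EF(U)+F(\gamma^\star)+2\varepsilon .\tag{5}$$

Given the data, the substitution $v=(u+\widetilde\gamma)/2$ maps $\Gamma$ into itself, and $du=2^p\,dv$. The second bound in (4) therefore gives

$$
\begin{aligned}
\mathbb Ee^{\lambda[F(U)+F(V)-2\widehat F(V)]}
&=\frac1\Lambda\,\mathbb E\int_\Gamma e^{\lambda(F-2\widehat F)((u+\widetilde\gamma)/2)}\,du\\
&\le\frac{2^p}\Lambda\int_\Gamma e^{-\lambda F(v)}\,\mathbb Ee^{2\lambda(F(v)-\widehat F(v))}\,dv\ \le\ e^{33p}.
\end{aligned}
$$

By Jensen's inequality, $\mathbb E[F(U)+F(V)-2\widehat F(V)]\le33p/\lambda$. Add this to (5) and use the strong convexity of $F$:

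$$\frac\kappa2\,\mathbb E\|V-\gamma^\star\|^2\le\mathbb EF(V)-F(\gamma^\star)\le2\varepsilon+33R^2\sqrt{p/n}.$$

This holds for both choices of $V$, and they differ by $(\widehat\gamma-\gamma^\star)/2$. The triangle inequality in $L^2$ now yields

$$\mathbb E\|\widehat\gamma-\gamma^\star\|^2\le\frac{32R^2}{\kappa}\Big(2C_dr_n+33\sqrt{p/n}\Big).$$

Since $n^{-1/2}\le r_n$, the theorem follows. ∎

## B Dimension four

We use three classical facts.

- An optimal quadratic coupling of compactly supported measures is concentrated on $\{(x,y):y\in\partial u(x)\}$ for some proper lower semicontinuous convex function $u$ (Villani, 2003, Theorem 2.12).
- For such a $u$, every point $s$ is uniquely of the form $x+y$ with $y\in\partial u(x)$. The envelope $e(s)=\min_x\{u(x)+\frac12\|s-x\|^2\}$ is differentiable, with $\nabla e(x+y)=y$ (Moreau, 1965).
- If $I$ is a cube of side $\ell$ and $f\in C^1$, then $\int_I|f-f_I|\le C_d\,\ell\int_I\|\nabla f\|$ (the Poincaré inequality).

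Here $f_I$ is the Lebesgue average of $f$ on $I$. We write $|I|$ for volume, and $\lesssim$ hides absolute constants.

### Proof of Lemma 3

Put $W=W_2(\widehat\rho,\rho)$. In Steps 1–3 the sample is fixed.

*Step 1: a smooth test function.* Take $u$ and $e$ as above for an optimal coupling of $\widehat\rho$ and $\rho$. Set $f(z)=\|z\|^2-e(2z)$ and $g=\|\nabla f\|$. Then

$$\nabla f\big(\tfrac{x+y}2\big)=x-y\qquad\text{whenever }y\in\partial u(x).$$

For two such pairs, monotonicity of $\partial u$ gives $\|(x-y)-(x'-y')\|\le\|(x+y)-(x'+y')\|$. So $\nabla f$ and $g$ are $2$-Lipschitz.

It follows that $g(x),g(y)\le2\|x-y\|$. Integrating $\nabla f$ along the segment from $y$ to $x$ also gives $f(x)-f(y)\ge\frac12\|x-y\|^2$. Integrating against the coupling, we obtain

$$W^2\le2\int f\,d(\widehat\rho-\rho),\qquad \|g\|_{L^2(\rho)}\le2W,\qquad\|g\|_{L^2(\widehat\rho)}\le2W.\tag{6}$$

*Step 2: dyadic expansion.* Let $\mathcal D_k$ be the set of dyadic cubes of side $2^{-k}$ with positive $\rho$-mass. Almost surely the other cubes contain no sample points. Choose $J$ with $2^J\le n^{1/4}<2^{J+1}$. For a cube $I$, let

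$$\Delta_I=\sum_{I'}|\widehat\rho(I')-\rho(I')|,$$

where the sum runs over its 16 children.

For $z\in I\in\mathcal D_J$, the Lipschitz bound gives $|f(z)-f_I|\lesssim2^{-J}g(z)+4^{-J}$. For a child $I'$ of $I\in\mathcal D_k$, the Poincaré inequality gives $|f_{I'}-f_I|\lesssim2^{-k}g_I$. Telescoping the averages of $f$ in (6) yields

$$W^2\lesssim2^{-J}W+4^{-J}+\sum_{k<J}2^{-k}\sum_{I\in\mathcal D_k}\Delta_I\,g_I .\tag{7}$$

*Step 3: comparing Lebesgue averages with $\rho$-averages.* Let $\rho_k$ be the function equal to $\rho(I)/|I|$ on each dyadic cube $I$ of side $2^{-k}$. Put $E_{kj}=\{\rho_j<\rho_k/4\}$. We claim that, for $I\in\mathcal D_k$,

$$g_I\le\frac8{\rho(I)}\int_Ig\,d\rho+8\sum_{j>k}2^{-j}\frac{|I\cap E_{kj}|}{|I|}.\tag{8}$$

For $t>0$, let $j=j(t)$ be the least integer $j\ge k$ with $2^{3-j}\le t$. On a dyadic cube $I'\subseteq I$ of side $2^{-j}$, the function $g$ varies by at most $t/2$. So if $I'$ meets $\{g>t\}$, it lies in $\{g>t/2\}$. Moreover, either $I'\subseteq E_{kj}$ or $|I'|/|I|\le4\rho(I')/\rho(I)$. Thus

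$$\frac{|I\cap\{g>t\}|}{|I|}\le\frac{4\rho(I\cap\{g>t/2\})}{\rho(I)}+\frac{|I\cap E_{k,j(t)}|}{|I|}.$$

The set $E_{kk}$ is empty, and $\{t:j(t)=j\}$ has length $8\cdot2^{-j}$ for $j>k$. Integrating in $t$ proves (8).

Now define

$$A=\sum_{k<J}2^{-k}\Big(\sum_{I\in\mathcal D_k}\frac{\Delta_I^2}{\rho(I)}\Big)^{1/2},\qquad
D=\sum_{k<J}\sum_{j>k}2^{-k-j}\sum_{I\in\mathcal D_k}\Delta_I\frac{|I\cap E_{kj}|}{|I|}.$$

Insert (8) into (7), and apply Cauchy–Schwarz and (6). This gives $W^2\lesssim(2^{-J}+A)W+4^{-J}+D$, and hence

$$W^2\lesssim4^{-J}+A^2+D.\tag{9}$$

*Step 4: expectations.* The binomial variance bound gives $\mathbb E\Delta_I^2\le16\rho(I)/n$. Since $\mathcal D_k$ has at most $16^k$ cubes,

$$(\mathbb EA^2)^{1/2}\le\frac4{\sqrt n}\sum_{k<J}2^k\le4n^{-1/4}.$$

Since $\sqrt{\rho(I)}/|I|=4^k\sqrt{\rho_k}$ on $I\in\mathcal D_k$, we also have

$$\mathbb ED\le\frac4{\sqrt n}\sum_{k\ge0}\sum_{j>k}2^{k-j}\int_{E_{kj}}\sqrt{\rho_k}\,dz .$$

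Put $H_k=\int\sqrt{\rho_k}\,dz$, so that $H_0=1$. For $j>k$, the function $\rho_j$ averages to $\rho_k$ on each dyadic cube of side $2^{-k}$. Therefore

$$\int_{E_{kj}}\sqrt{\rho_k}\,dz\le4\int_{\{\rho_k>0\}}\frac{(\sqrt{\rho_k}-\sqrt{\rho_j})^2}{\sqrt{\rho_k}}\,dz=8(H_k-H_j).$$

In particular $H_k$ is nonincreasing, and $\sum_k(H_k-H_{k+i})\le i$ by telescoping. It follows that

$$\mathbb ED\le\frac{32}{\sqrt n}\sum_{i\ge1}i\,2^{-i}=\frac{64}{\sqrt n}.$$

Finally $4^{-J}\le4n^{-1/2}$, so taking expectations in (9) proves the lemma. ∎

## C A counterexample in dimensions at most three

### Proof of Proposition 4

*The model.* Write $z=(s,w)\in\mathbb R\times\mathbb R^{d-1}$, omitting $w$ if $d=1$. Let $P$ be uniform on $([0,1]\cup[4,5])\times[0,1]^{d-1}$. Take

$$B_\theta(z)=8s+\tfrac12\|w\|^2,\qquad\varphi(z)=\tfrac12s^2+\|w\|^2 .$$

Then $T_\theta(s,w)=(s+8,2w)$, so $Q$ is uniform on $([8,9]\cup[12,13])\times[0,2]^{d-1}$.

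For $\gamma\in\Gamma=[0,1]$, let $\psi_\gamma(s,w)=(s+h_\gamma(s),w)$, where $h_\gamma$ takes the following values.

| $s\in$ | $[0,1]$ | $[4,5]$ | $[8,9]$ | $[12,13]$ |
|---|---|---|---|---|
| $h_\gamma(s)$ | $\gamma$ | $\gamma-\gamma^\alpha$ | $0$ | $-\gamma^\alpha$ |

Extend $h_\gamma$ continuously, making it affine on the gaps and constant on the two outer rays. Its slopes are at least $-1/3$. So $\psi_\gamma$ is the gradient of a strongly convex function, and it is jointly continuous in $(\gamma,z)$.

*The objectives.* Write the first coordinates of $Z\sim P$ and $Z'\sim Q$ as $u+4\xi$ and $8+u'+4\xi'$. Here $u,u'$ are uniform on $[0,1]$ and $\xi,\xi'$ are fair bits, all independent. With $a=4-\gamma^\alpha$,

$$\psi_\gamma(Z)=(u+\gamma+a\xi,\ w),\qquad(\psi_\gamma-\nabla B_\theta)(Z')=(u'+a\xi',\ 0).$$

The last $d-1$ coordinates contribute a cost that depends on neither $\gamma$ nor the coupling. The laws of the first coordinates differ by a translation by $\gamma$. Hence $F(\gamma)=\gamma^2+\text{const}$ and $\gamma^\star=0$.

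On the line, matching in increasing order is optimal, and here the order does not depend on $\gamma$. Sort both samples by their first coordinate. Put $b_i=u_i-u_i'\in[-1,1]$ and $\eta_i=\xi_i-\xi_i'\in\{-1,0,1\}$. The nonzero $\eta_i$ all have the same sign, and

$$\widehat F(\gamma)=\frac1n\sum_i(b_i+\gamma+\eta_ia)^2+\text{const}.$$

A summand with $\eta_i=0$ has second derivative $2$. Any other summand equals $q_i^2$, where $q_i=a+\eta_i(b_i+\gamma)\ge1$. On $(0,1]$ we have $q_i''=\alpha(1-\alpha)\gamma^{\alpha-2}$, so $(q_i^2)''\ge2\alpha(1-\alpha)$. By continuity at $0$, both objectives are $2\alpha(1-\alpha)$-strongly convex on $\Gamma$.

*The lower bound.* Let $\bar b$ and $\bar\eta$ be the averages of the $b_i$ and $\eta_i$. Exactly $n|\bar\eta|$ of the $\eta_i$ are nonzero, so

$$\tfrac12\widehat F'(\gamma)=\bar b+\gamma+\bar\eta a-\frac{\alpha\gamma^{\alpha-1}}n\sum_{\eta_i\ne0}q_i
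\le|\bar b|+\gamma+4|\bar\eta|-\alpha|\bar\eta|\gamma^{\alpha-1}.$$

Sorting does not change $\bar b$ or $\bar\eta$. By the central limit theorem, the event

$$|\bar b|\le n^{-1/2},\qquad n^{-1/2}\le|\bar\eta|\le2n^{-1/2}$$

has probability tending to a positive limit. Put $\gamma_n=(\alpha/(2\sqrt n))^{1/(2-\alpha)}$. On this event,

$$\tfrac12\widehat F'(\gamma_n)\le9n^{-1/2}-\gamma_n<0$$

for all large $n$, so $\widehat\gamma\ge\gamma_n$ by convexity. Hence $\mathbb E|\widehat\gamma-\gamma^\star|^2\ge c\,n^{-1/(2-\alpha)}$. ∎
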